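# A Short Proof of the Asymptotic Optimality of Full Cross-validation

Claude

*Autonomous unpublished manuscript*

**Summary.** Droge (1999) proved that selecting a linear regression model by full cross-validation is asymptotically optimal under three conditions. The errors, which are independent and centred with common variance, have uniformly bounded moments of order $4q$; the risks satisfy Li's summability condition with exponent $q$; and the largest leverage tends to zero. We give a short, self-contained proof, based on an inequality for three real numbers and a binomial expansion. For identically distributed errors, the argument shows that $2q$ moments are enough.

*AMS subject classifications:* Primary 62J05; secondary 60E15.

*Key words:* Full cross-validation, model selection, leverage, asymptotic optimality, martingale differences.

## 1 Introduction

Cross-validation (CV), due to Stone (1974), judges a regression model by predicting each observation from the others. Full cross-validation (FCV) keeps the design intact and overwrites the observation with its fitted value, see Bunke et al. (1995) and Droge (1996). For either criterion one hopes that the selected model has, in large samples, essentially the smallest loss among the candidates. Conditions for this were found by Li (1987) for CV and by Droge (1999) for FCV.

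Droge's proof is the only one of his theorem known to us. It splits the error of the criterion into a constant, a linear form and a quadratic form in the noise, with coefficients built from products of the residual projection and a matrix of leverage weights. These terms, and the mean of the last one, are estimated separately. The probabilistic work is done by two imported results: the moment inequalities of Whittle (1960) and Li's uniform equivalence of loss and risk.

Here we remove the leverage weights before taking any expectation, one observation at a time. To first order they cancel the diagonal part of the optimism of the residual sum of squares, and the remainder is controlled by a scalar inequality. Three plain martingale sums are left, and one short induction bounds them all. The proof has no products of weighted matrices, does not compute the bias of FCV, and uses neither Whittle's nor Li's result. Its only tools are the inequalities of Hölder, Minkowski and Markov.

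Section 2 fixes the notation and Section 3 states the results. Section 4 relates the argument to earlier work. The proofs are in the Appendix.

## 2 The Full Cross-validation Criterion

Consider observations

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

at nonrandom design points, where the $\varepsilon_i$ are independent, $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2$. In vector form, $y=\mu+\varepsilon$. The Euclidean norm is written $\|\cdot\|$.

Let $M_n$ be a finite family of linear models. Under $m\in M_n$ the least squares fit is $\hat y(m)=P_n(m)y$, where $P_n(m)=(p_{ij}(m))$ is a nonrandom orthogonal projection. Its diagonal entries, the leverages, lie in $[0,1]$. The residual vector, the loss and the risk are

$$r(m)=y-\hat y(m),\qquad L_n(m)=n^{-1}\|\mu-\hat y(m)\|^2,\qquad R_n(m)=EL_n(m).$$

Let $\tilde y_i(m)$ be the fitted value at $x_i$ after $y_i$ has been overwritten with $\hat y_i(m)$. The criterion is

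$$FCV(m)=\frac1n\sum_{i=1}^n[y_i-\tilde y_i(m)]^2 .$$

Overwriting subtracts $r_i(m)$ from the $i$-th observation. By linearity it subtracts $p_{ii}(m)r_i(m)$ from the $i$-th fitted value. This proves the known formula (Droge, 1996)

$$nFCV(m)=\sum_{i=1}^n[1+p_{ii}(m)]^2\,r_i(m)^2. \tag{1}$$

## 3 Asymptotic Optimality

Let $\tilde m$ be any minimizer of $FCV$ over $M_n$. Following Shibata (1981), it is called asymptotically optimal if, as $n\to\infty$,

$$\frac{L_n(\tilde m)}{\min_{m\in M_n}L_n(m)}\to1\quad\text{in probability.} \tag{2}$$

For a positive integer $q$, consider the conditions

(C1) $\quad\sup_i E\varepsilon_i^{4q}<\infty$,

(C2) $\quad\sum_{m\in M_n}[nR_n(m)]^{-q}\to0$,

and put $c_n=\max_{m\in M_n}\max_{i\le n}p_{ii}(m)$.

**Theorem** (Droge, 1999). *If (C1) and (C2) hold and $c_n\to0$, then (2) holds.*

Changing one definition in the proof halves the number of moments in the identically distributed case.

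**Proposition.** *Let the errors have a common distribution, not depending on $n$, with $\sigma^2>0$ and $E\varepsilon_1^{2q}<\infty$. If (C2) holds and $c_n\to0$, then (2) holds.*

**Remarks on the assumptions.** Droge writes (C1) as $E\varepsilon_1^{4q}<\infty$, which is the same condition for identically distributed errors. Otherwise it has to be read uniformly in $i$, as his application of Whittle's inequalities requires.

A condition on $\varepsilon_1$ alone would make the statement false. To see this, let $f=0$ and $4^k\le n<4^{k+1}$, $k\ge1$. For $h=2^{-k}$ and $h=2^{-k-1}$, take the model spanned by the indicators of the consecutive blocks of length $1/h$ in $\{1,\dots,4^k\}$. Let $\varepsilon_1,\varepsilon_2$ be random signs. For $i\ge3$, let $\varepsilon_i$ take each of the values $\pm2^i$ with probability $4^{-i}/2$ and be zero otherwise. Then $\sigma^2=1$, (C2) holds and $c_n\to0$. With probability above $1/5$ we observe $y=(1,1,0,\dots,0)^T$, so that $nL_n=4h$ and $nFCV=2-6h^2-4h^3$. FCV then selects the model with twice the minimal loss.

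For nested models of distinct ranks and $\sigma^2>0$, condition (C2) with $q=2$ follows from $\rho_n:=\min_m nR_n(m)\to\infty$, as in Li (1987). Indeed, by (A1) below the sum is at most $\sum_{d\ge0}\max(\rho_n,\sigma^2d)^{-2}$, which tends to zero by dominated convergence. In this situation the Proposition asks for four moments where the Theorem asks for eight.

## 4 Some Related Work

The outer frame of our proof is that of Li (1987) and Droge (1999). One expands the residual sum of squares around $\|\varepsilon\|^2$, applies Markov's inequality to each model, and sums over the models using (C2). Andrews (1991) carried Li's theory over to heteroscedastic errors. Shao (1997) used it to compare many selection criteria, and a first-order expansion of the weights in the leverages is familiar from that analysis of CV. A later example is Chakrabarti and Samanta (2008). The concentration step in this line of work is supplied by Whittle's inequalities.

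The martingale inequality (A6) below is also known. Rio (2009) has it with the better constant $2q-1$ in place of $4^q$. Since the constant is irrelevant here and the exponent is even, the proof takes one display. The induction, in which the linear term of a binomial expansion vanishes, is modelled on the usual proof of Bonami's lemma, see O'Donnell (2014, Chapter 9).

Treating the off-diagonal part of a quadratic form as a martingale is a classical device, recently used by Ziemann (2025) for the Hanson–Wright inequality. That the $2q$-th moment of this part needs only $2q$ moments of the variables can be seen, for example, in Chen (2014), who uses decoupling and Rosenthal's inequality.

Our contribution is the deterministic bound (A4) and the shortening it permits. It bounds the error of FCV by a small multiple of the loss and by two sums that do not involve the FCV weights. The squared errors $\varepsilon_i^2$ are then needed only to bound the loss from below. For that purpose they may be truncated, which explains the Proposition.

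## Appendix: Proofs

### Proof of the Theorem

Fix $m\in M_n$ and suppress it in the notation. Write $P=P_n(m)$, $\ell=nL_n(m)$, $\rho=nR_n(m)$ and $b=(I-P)\mu$. The estimation error $e=\mu-Py=b-P\varepsilon$ satisfies $\ell=\|e\|^2$ and $r=\varepsilon+e$. Put

$$B=\sum_i b_i\varepsilon_i,\qquad D=\sum_i p_{ii}\varepsilon_i^2,\qquad U=\sum_{i\ne j}p_{ij}\varepsilon_i\varepsilon_j,\qquad V=\sum_i p_{ii}(\varepsilon_i^2-\sigma^2),$$

and $W=|B|+|U|+|V|$. Since $b\perp P\varepsilon$ and $\|P\varepsilon\|^2=\varepsilon^TP\varepsilon=D+U$, we have

$$\ell=\|b\|^2+D+U=\rho+U+V,\qquad \rho=\|b\|^2+\sigma^2\operatorname{tr}P, \tag{A1}$$

$$\|r\|^2+2D=\|\varepsilon\|^2+\ell+2B-2U. \tag{A2}$$

**(i) Removing the weights.** For $0\le h\le1$ and real $u,v$,

$$
\begin{aligned}
\big|(1+h)^2(u+v)^2-(u+v)^2-2hu^2\big|
&=\big|h^2u^2+(2+h)h(v^2+2uv)\big|\\
&\le 3h(hu^2+v^2)+6h|uv|\\
&\le 6\sqrt h\,(hu^2+v^2),
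\end{aligned}\tag{A3}
$$

because $2\sqrt h\,|uv|\le hu^2+v^2$. Take $(h,u,v)=(p_{ii},\varepsilon_i,e_i)$ and sum over $i$. By (1),

$$\big|nFCV-\|r\|^2-2D\big|\le6\sqrt{c_n}\,(D+\ell).$$

Now insert (A2), and use $c_n\le1$ together with $D\le\ell+|U|$ from (A1). This gives

$$\big|nFCV-\|\varepsilon\|^2-\ell\big|\le 2|B|+8|U|+12\sqrt{c_n}\,\ell . \tag{A4}$$

**(ii) Comparing the models.** In (iii) we show that

$$EW^{2q}\le C\rho^q, \tag{A5}$$

with $C$ independent of $n$ and $m$. Fix $0<\eta\le1/2$. By Markov's inequality and (C2),

$$\Pr\{W>\eta\rho\text{ for some }m\in M_n\}\le C\eta^{-2q}\sum_{m\in M_n}[nR_n(m)]^{-q}\to0 .$$

Outside this event, (A1) gives $\ell\ge\rho/2$ for every model, and $\rho>0$ for large $n$ by (C2). The right side of (A4) is then at most $\gamma\ell$, where $\gamma=16\eta+12\sqrt{c_n}$. Hence, for every $m\in M_n$,

$$(1-\gamma)L_n(\tilde m)\le FCV(\tilde m)-\frac{\|\varepsilon\|^2}{n}\le FCV(m)-\frac{\|\varepsilon\|^2}{n}\le(1+\gamma)L_n(m).$$

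If $\gamma<1$, the ratio in (2) therefore lies between $1$ and $(1+\gamma)/(1-\gamma)$. As $\eta$ is arbitrarily small and $c_n\to0$, (2) follows.

**(iii) The moment bound.** Write $\|X\|_{2q}=(EX^{2q})^{1/(2q)}$. Martingale differences $X_1,\dots,X_n$ with finite $2q$-th moments satisfy

$$\Big\|\sum_iX_i\Big\|_{2q}^2\le4^q\sum_i\|X_i\|_{2q}^2 . \tag{A6}$$

To prove this, let $S$ be a partial sum and $X$ the next difference, and set $s=\|S\|_{2q}$, $t=\|X\|_{2q}$. In the binomial expansion of $E(S+X)^{2q}$, the term $ES^{2q-1}X$ vanishes. Hölder's inequality, applied to the other terms, yields

$$E(S+X)^{2q}\le s^{2q}+\sum_{k=2}^{2q}\binom{2q}{k}s^{2q-k}t^k\le(s^2+4^qt^2)\max(s,t)^{2q-2}\le(s^2+4^qt^2)^q .$$

Thus $\|S+X\|_{2q}^2\le s^2+4^qt^2$, and (A6) follows by induction.

By (C1), some finite $\kappa$ bounds all the numbers $4^q\|\varepsilon_i\|_{2q}^2$ and $4^q\|\varepsilon_i^2-\sigma^2\|_{2q}^2$. The summands of $B$ and of $V$ are independent and centred, so (A6) gives

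$$\|B\|_{2q}^2\le\kappa\|b\|^2,\qquad \|V\|_{2q}^2\le\kappa\sum_ip_{ii}^2 .$$

Next, $U=2\sum_i\varepsilon_iY_i$ with $Y_i=\sum_{j<i}p_{ij}\varepsilon_j$. Since $Y_i$ depends only on earlier errors, the $\varepsilon_iY_i$ are martingale differences, and $\|\varepsilon_iY_i\|_{2q}=\|\varepsilon_i\|_{2q}\|Y_i\|_{2q}$. Applying (A6) first to $U$ and then to each $Y_i$, we get

$$\|U\|_{2q}^2\le4\kappa\sum_i\|Y_i\|_{2q}^2\le4\kappa^2\sum_i\sum_{j<i}p_{ij}^2 .$$

Finally, $\sum_{i,j}p_{ij}^2=\operatorname{tr}P$. If $\sigma^2>0$, then by (A1) each of the three bounds is at most a constant times $\rho$, and Minkowski's inequality gives (A5). If $\sigma^2=0$, then $W=0$ and (A5) is trivial. ∎

### Proof of the Proposition

Put $\xi_i=\min(\varepsilon_i^2,\sigma^2)$, so that $E\xi_i=a\sigma^2$ for a constant $a\in(0,1]$. Redefine

$$V=\sum_ip_{ii}(\xi_i-a\sigma^2),$$

and keep $W=|B|+|U|+|V|$. Step (i) does not involve $V$, so (A4) still holds. The $\xi_i$ are bounded, so step (iii), with $\xi_i-a\sigma^2$ in place of $\varepsilon_i^2-\sigma^2$, proves (A5) using only $E\varepsilon_1^{2q}<\infty$.

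Since $D\ge a\sigma^2\operatorname{tr}P+V$, we have

$$\ell=\|b\|^2+D+U\ge a\rho-W.$$

For $0<\eta\le a/2$, the inequality $W\le\eta\rho$ therefore implies $\ell\ge a\rho/2$. Step (ii) now applies with $\gamma=16\eta/a+12\sqrt{c_n}$. ∎
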